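# On Optimal Adaptive Policies for Influence Maximization on Arborescences and Bipartite Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the optimal adaptive policy for influence maximization is, in the independent cascade model with full-adoption feedback, on the three graph families for which Chen and Peng bounded the adaptivity gap. Fix the probability with which each node is seeded. We prove that on in-arborescences and out-arborescences one policy maximizes the activation probabilities of all nodes simultaneously. These probabilities are given by a min–max formula, and we characterize the digraphs on which the formula always holds. The proof rests on an explicit index rule. It yields an exactly optimal policy in polynomial time when the budget bounds the *expected* number of seeds. If the budget must hold in every realization, exact optimization is NP-hard on a directed line. With either kind of budget, it is PSPACE-hard on one-directional bipartite trees.

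## 1 Introduction

Influence maximization, introduced by Kempe et al. [13], asks for $k$ seed nodes whose random cascade reaches as many nodes as possible in expectation. In the adaptive version with *full-adoption feedback* [11], the seeds are chosen one at a time, and each cascade is observed before the next choice. Chen and Peng [4] bounded the advantage of adaptive policies on in-arborescences, out-arborescences and one-directional bipartite graphs.

Their proofs use two benchmarks. The first, $f^+(x)$, is the largest spread of a policy that seeds each node $v$ with probability $x_v$. The second, $f_u^+(x)$, is the largest probability with which such a policy activates a given node $u$. Both are only bounded from above. Clearly $f^+\le\sum_u f_u^+$, and one expects a loss here, because different nodes want the same seed to be used in different circumstances. We ask: *what are these benchmarks exactly, and can one policy be optimal for every node at once?*

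We obtain the following answers.

1. On in-arborescences, such a policy exists for every $x$, and $f^+(x)$ is given by a min–max formula (Section 3).
2. The formula holds for all edge probabilities and all $x$ exactly on *in-out forests*, a class that contains both kinds of arborescence. On these graphs, an optimal policy using at most $k$ seeds in expectation can be computed in polynomial time (Section 4).
3. On one-directional bipartite trees, the decision version of adaptive influence maximization is PSPACE-complete. It remains PSPACE-hard with a budget in expectation (Section 5).
4. When the budget must hold in every realization, the problem is NP-hard on a directed line (Section 6).

Both hardness results concern exact optimization with unweighted nodes.

The main tool for the positive results is a *break-even* rule. Give each node a cost, and follow the path from a potential seed towards the root until its expected reward repays that cost. Examining the seeds in the order of these break-even points makes a whole family of upper bounds tight at once. The smallest tree outside our class has a seed that shares two different targets with two other seeds. We use many copies of this pattern to encode a quantified Boolean formula.

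Proofs of the lemmas, and of the running-time bound, are in the appendix.

### 1.1 Related Work

Non-adaptive influence maximization is NP-hard on in-arborescences [16]. Liu and Tao [15] give a fully polynomial approximation scheme for that case and an exact algorithm for out-arborescences. Thus, on a line, it is adaptivity that makes the problem hard. Evaluating the spread is #P-hard in general [5], but is easy on all graphs in our reductions.

Golovin and Krause [11] show that adaptive greedy is a $(1-1/e)$-approximation. D'Angelo et al. [6] improve and extend the gap bounds of [4]. De Azevedo and Hennebelle [7] prove a gap of at most 2 on bi-directed forests, and a gap between $(3+\sqrt5)/2$ and $O(\log n/\log\log n)$ on general digraphs. These results estimate the adaptive optimum. To our knowledge, neither an exact solution on in-arborescences nor PSPACE-hardness on trees was known. The two estimates behind Lemma 2.1 appear in [4] for a line and in [7] for arbitrary node sets. Our contribution is to determine when they are simultaneously tight.

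The break-even rule is in the spirit of Weitzman's reservation values [17], and its analysis follows the achievable-region method for bandits [2]. The gadget of Section 5 resembles Pandora's problem with nonobligatory inspection, which is NP-complete [3, 9]. We analyze it with the amortization idea of [14]. Our intermediate game is a relative of the subset-sum games in [8]. Reductions that balance two products, as in Section 6, are familiar from the scheduling of unreliable jobs [1].

## 2 Preliminaries

An influence graph $G=(V,E,p)$ is a digraph without loops or parallel edges. Each edge $e$ is *live* independently with probability $p_e\in[0,1]$, and *blocked* otherwise. Let $\sigma_u(S)$ be the probability that a live path, possibly of length zero, leads from $S$ to $u$. Put $q_{vu}=\sigma_u(\{v\})$.

A *policy* $\pi$ selects distinct nodes one at a time. It may use randomness, select an active node, and stop at any time. Selecting $v$ activates every node reachable from $v$ by a live path and reveals the out-edges of these nodes. Hence, given any history, no live edge leaves the active set, and the edges with inactive tails keep their original independent distribution.

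Let $x_v(\pi)$ be the probability that $v$ is selected, and let $\sigma_u(\pi)$ be the probability that $u$ is activated. The *spread* is $\sigma(\pi)=\sum_u\sigma_u(\pi)$. Every policy is a mixture of finitely many deterministic ones, so the maxima below are attained.

**Definition 1 (Budgets).** A policy meets the *hard budget* $k$ if it always selects at most $k$ nodes. The best spread of such a policy is $\mathrm{OPT}_A(G,k)$. A policy meets the *expected budget* $k$ if $\sum_v x_v(\pi)\le k$.

**Definition 2 (Adaptive benchmarks [4]).** For $x\in[0,1]^V$,
$$f^+(x)=\max_{x(\pi)=x}\sigma(\pi),\qquad f_u^+(x)=\max_{x(\pi)=x}\sigma_u(\pi).$$

**Definition 3 (Cut bound).** For $x\in[0,1]^V$,
$$g_u(x)=\min_{S\subseteq V}\Big\{\sigma_u(S)+\sum_{v\notin S}x_vq_{vu}\Big\}.$$
A policy is *perfect for $x$* if $x(\pi)=x$ and $\sigma_u(\pi)=g_u(x)$ for every $u$.

**Lemma 2.1.** *On every influence graph, $\sigma_u(\pi)\le g_u(x(\pi))$ for all $u$ and $\pi$.*

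A perfect policy therefore shows that
$$f_u^+(x)=g_u(x)\ \text{ for all }u,\qquad f^+(x)=\sum_u g_u(x).\tag{1}$$

To obtain a perfect policy, it suffices to find $\pi$ with $x(\pi)\le x$ and $\sigma_u(\pi)\ge g_u(x)$ for all $u$. After $\pi$ stops, we select each unselected $v$ with probability $(x_v-x_v(\pi))/(1-x_v(\pi))$.

In algorithmic statements, all inputs are rationals written in binary.

## 3 Optimal Policies for In-arborescences

An *in-forest* is an acyclic digraph with all out-degrees at most one, that is, a disjoint union of in-arborescences.

**Theorem 3.1.** *On an in-forest, every $x\in[0,1]^V$ has a perfect policy. In particular, (1) holds.*

We first solve a priced version of the problem, and then apply convex duality. Given weights $w\ge0$ and costs $c\ge0$, the *profit* of $\pi$ is
$$\sum_u w_u\sigma_u(\pi)-\sum_v c_vx_v(\pi).$$

**Definition 4 (Break-even point).** The *path of $v$* is the maximal directed path $v=v_0,v_1,\dots$. Call $v$ a *candidate* if $\sum_i q_{vv_i}w_{v_i}>c_v$. For a candidate, let $j$ be the first index at which the partial sum exceeds $c_v$. Put $b(v)=v_j$ and $I_v=\{v_0,\dots,v_j\}$, and define $t_v\in[0,w_{b(v)})$ by
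$$\sum_{i<j}q_{vv_i}w_{v_i}+q_{v,b(v)}\,t_v=c_v.$$

**Break-even policy $\pi^*$.** Fix a topological order of the graph. Sort the candidates by the position of $b(v)$ in this order, and then by increasing $t_v$, with remaining ties broken arbitrarily. Go through the list once, selecting $v$ if and only if no node of $I_v$ is active.

The list takes $O(|V|^2)$ arithmetic operations to compute.

**Theorem 3.2.** *On an in-forest, the break-even policy maximizes profit for all $w,c\ge0$.*

The order differs from the greedy one. Take one edge $a\to b$ of probability $1/2$, with unit costs, $w_a=0.6$ and $w_b=10$. Greedy selects $b$ and earns 9. The break-even policy tries $a$ first and earns 9.1.

For a node $u$ and $t\ge0$, let $S(u,t)$ consist of the candidates $v$ whose path contains $u$ and for which either

- $b(v)$ lies strictly before $u$ on that path, or
- $b(v)=u$ and $t_v\le t$.

These are the seeds that have broken even once $t$ units of the weight of $u$ are counted. The first lemma expresses costs in terms of these sets.

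**Lemma 3.3.** *For every $v$,*
$$\sum_u q_{vu}\int_0^{w_u}\mathbf 1[v\notin S(u,t)]\,dt\le c_v,$$
*with equality if $v$ is a candidate.*

The second lemma says that $\pi^*$ makes the cut bound tight on all these sets.

**Lemma 3.4.** *For every $u$ and $t\ge0$,*
$$\sigma_u(\pi^*)=\sigma_u(S(u,t))+\sum_{v\notin S(u,t)}x_v(\pi^*)\,q_{vu}.$$

*Proof of Theorem 3.2.* Let
$$P=\sum_u\int_0^{w_u}\sigma_u(S(u,t))\,dt.$$
Bound $g_u(x)$ using the set $S(u,t)$, integrate over $t\in[0,w_u]$, and sum over $u$. By Lemma 3.3,
$$\sum_u w_ug_u(x)-\sum_v c_vx_v\le P\qquad\text{for all }x\in[0,1]^V.\tag{2}$$
By Lemma 2.1, no policy has profit above $P$.

Now integrate and sum the identity of Lemma 3.4 in the same way. The policy $\pi^*$ selects only candidates, so the equality case of Lemma 3.3 applies. Hence its profit is exactly $P$. ∎

*Proof of Theorem 3.1.* Let $\mathcal Q$ be the set of pairs $(y,a)\in\mathbb R^V\times\mathbb R^V$ such that some policy has $x(\pi)\le y$ and $\sigma_u(\pi)\ge a_u$ for all $u$. This set is a polytope plus an orthant, so it is closed and convex.

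Suppose $(x,g(x))\notin\mathcal Q$. Then there are vectors $w,c$ with
$$w\cdot g(x)-c\cdot x>\sup_{(y,a)\in\mathcal Q}(w\cdot a-c\cdot y).$$
The supremum is finite, which forces $w,c\ge0$. It is at least the profit $P$ of the break-even policy for $(w,c)$, contradicting (2). So $(x,g(x))\in\mathcal Q$, and the remark after (1) gives a perfect policy. ∎

## 4 Optimal Policies for Out-arborescences and In-out Forests

We now determine all graphs on which (1) always holds.

**Definition 5 (In-out forest).** An acyclic digraph is an *in-out forest* if its nodes can be partitioned into sets $K$ and $O$ such that $K$ induces an in-forest, no edge goes from $O$ to $K$, and each node of $O$ has at most one in-neighbor.

Such a graph is an in-forest with out-arborescences attached at arbitrary nodes. Out-arborescences are obtained with $K=\emptyset$.

**Theorem 4.1.** *For a digraph $(V,E)$, the following are equivalent.*

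*(a) It is an in-out forest.*

*(b) For all $p\in[0,1]^E$ and $x\in[0,1]^V$, a perfect policy exists.*

*(c) For all such $p$ and $x$, we have $f^+(x)=\sum_u g_u(x)$.*

**Theorem 4.2.** *On an in-out forest, one can compute in polynomial time the value $f^+(x)$, a perfect policy for $x$, and a policy of maximum spread under an expected budget $k$.*

Necessity in Theorem 4.1 comes from three obstructions.

**Lemma 4.3.** *Statement (b) fails if the digraph has one of the following subgraphs:*

1. *a directed cycle;*
2. *two distinct, internally disjoint directed paths from a node $a$ to a node $u\ne a$;*
3. *a fork: two directed paths of positive length from a node $b$ to nodes $u_1,u_2$, sharing only $b$, together with edges $(a_1,u_1)$ and $(a_2,u_2)$ whose tails lie on neither path. We allow $a_1=a_2$.*

*Proof of Theorem 4.1.* Statements (b) and (c) are equivalent by Lemma 2.1.

*(a) implies (b).* Run a perfect policy for the in-forest on $K$, ignoring the feedback from all other edges. No node of $O$ reaches $K$, so each $u\in K$ is activated with probability $g_u(x)$.

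Then process $O$ in topological order. Let $\alpha_u$ be the probability that $u$ is active when its turn comes. If $u$ is inactive, select it with probability $\min\{1,x_u/(1-\alpha_u)\}$. This gives
$$x_u(\pi)\le x_u,\qquad \sigma_u(\pi)=\min\{1,\alpha_u+x_u\}.$$

We show by induction that $\sigma_u(\pi)\ge g_u(x)$. Taking $S=V$ gives $g_u(x)\le1$. If $u$ has no in-neighbor, $S=\emptyset$ gives $g_u(x)\le x_u$.

Otherwise let $z$ be the in-neighbor of $u$. At the turn of $u$, the state of $z$ is final and independent of the edge $(z,u)$. Hence $\alpha_u=p_{zu}\sigma_z(\pi)\ge p_{zu}g_z(x)$. Take a set $S$ attaining $g_z(x)$. We may assume $u\notin S$, since $u$ does not reach $z$. This set gives
$$g_u(x)\le p_{zu}g_z(x)+x_u\le\alpha_u+x_u.$$
The remark after (1) now yields a perfect policy.

*(b) implies (a).* None of the subgraphs in Lemma 4.3 occurs. Consider a cycle of the underlying undirected multigraph, and count its sinks. With no sink it is a directed cycle. With one sink it consists of two directed paths. With more, two consecutive sinks give a fork. So the underlying graph is a forest.

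Let $K$ be the set of nodes with a directed path, possibly of length zero, to a node of in-degree at least two. Let $O=V\setminus K$. No edge goes from $O$ to $K$, and nodes of $O$ have in-degree at most one. A node with two out-neighbors in $K$ would be the node $b$ of a fork. Hence $K$ induces an in-forest. ∎

On an out-arborescence the proof gives $g_u(x)=\min\{1,x_u+p_{zu}g_z(x)\}$. Unrolling this recursion produces the family of upper bounds on $f_u^+$ in [4, Section 4], together with the trivial bound 1. The least of those bounds is therefore attained at all nodes simultaneously.

## 5 Hardness for One-Directional Bipartite Graphs

In a *one-directional bipartite* graph, every edge goes from a left node to a right node.

**Theorem 5.1.** *Deciding whether $\mathrm{OPT}_A(G,k)\ge\theta$ is PSPACE-complete, even for one-directional bipartite graphs whose underlying graph is a tree. On the same graphs, the problem with an expected budget is PSPACE-hard.*

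We reduce from the following game.

**Definition 6 (Level game).** Each item $j$ has an integer size $n_j\ge2$ and three levels $l_j<m_j<h_j$ in $\{0,1,2,3\}$. It starts on level $m_j$. An integer target $D\ge\max_jn_j$ is given. The player may repeatedly *toss* an item not tossed before, whereupon an adversary moves it to level $l_j$ or $h_j$. She may stop at any time. She wins if the sizes on level 1 have product $D$ and the sizes on level 2 also have product $D$.

**Lemma 5.2.** *Deciding whether the player has a winning strategy is PSPACE-hard.*

**Construction.** Put $Q=D^3$ and $\tau_i=(Q^i-1)/(Q^3-1)$, so that $0=\tau_0<\tau_1<\tau_2<\tau_3=1$. For an item $j$ with size $n$ and levels $l<m<h$, put
$$p_j=1-n^{-3},\qquad \rho_j=\frac{n^m-n^l}{n^h-n^l},\qquad \gamma_j=\frac{\tau_m-\tau_l}{\tau_h-\tau_l}=\frac{Q^m-Q^l}{Q^h-Q^l}.$$
The function $(y^m-y^l)/(y^h-y^l)$ equals $\frac1{1+y}$, $\frac1{1+y+y^2}$ or $\frac{1+y}{1+y+y^2}$. Each of these decreases for $y>1$. Since $Q\ge n$, we have $0<\gamma_j\le\rho_j<1$.

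The graph has one common right node $o$, called the *hub*. Item $j$ contributes left nodes $a_j,b_j$, right nodes $t_j,a_j',b_j'$, and five edges:

| Edge | Probability |
|---|---|
| $a_j\to o$ | $p_j$ |
| $a_j\to t_j$ | $p_j(\tau_{h_j}-\tau_{l_j})$ |
| $a_j\to a_j'$ | $1-p_j\tau_{h_j}$ |
| $b_j\to t_j$ | $\rho_j$ |
| $b_j\to b_j'$ | $1-\rho_j+\gamma_j$ |

Selecting $b_j$ plays the role of a toss: its outcome changes the net cost of using $a_j$ to try for the hub. In this section, profit refers to weight 1 and cost 2 at every node. Define
$$\Phi_0=1+\sum_j\gamma_j,\qquad L=3\tau_1D^3\prod_jn_j^{m_j-3}.$$

**Lemma 5.3.** *A policy that selects only nodes $a_j,b_j$ has profit at most $\Phi_0-L$. Some such policy attains this value if and only if the player has a winning strategy.*

*Proof of Theorem 5.1.* Let $k$ be twice the number of items. Add $k$ disjoint *filler* edges of probability 1, and join the tail of each to $o$ by an edge of probability 0. The result is a one-directional bipartite tree. Put $\theta=2k+\Phi_0-L$. All these numbers have polynomial length.

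If the player can win, run the policy from Lemma 5.3 and spend the remaining seeds on filler tails. This meets the hard budget and has spread $\theta$.

Conversely, suppose a policy meets the expected budget and has spread at least $\theta$. Its profit is then at least $\Phi_0-L$. Selecting a filler node or a right node reveals no random information and adds at most 2 to the spread. We can therefore simulate these selections without making them, and the profit does not decrease. By Lemma 5.3, the player can win. This proves hardness for both budgets.

For membership in PSPACE, evaluate the Bellman recursion for $\mathrm{OPT}_A$ depth-first. Its depth is at most $|V|$. The value of a history, multiplied by its probability, is a multiple of $1/\Delta$, where $\Delta$ is the product of the denominators of the edge probabilities. So polynomial space suffices. ∎

## 6 Hardness for a Hard Budget

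Unless P = NP, the expected budget in Theorem 4.2 cannot be replaced by a hard one. This holds even on a directed line, which is both an in-arborescence and an out-arborescence.

**Theorem 6.1.** *Deciding whether $\mathrm{OPT}_A(G,k)\ge\theta$ is NP-hard when $G$ is a directed line.*

*Proof.* Subset Product is NP-complete [10]: given integers $n_1,\dots,n_N\ge2$ and $1\le D\le\prod_jn_j$, decide whether $\prod_{j\in I}n_j=D$ for some $I$. Raising all numbers to the fourth power, we may assume $n_j\ge16$. Put
$$\alpha_j=\frac1{n_j},\quad Z=\prod_j\alpha_j,\quad A=Z^4D^2,\quad B=Z^2,\quad \eta_2=\tfrac32+B,\quad \eta_1=\eta_2+A.$$
Then $0<A\le B\le\alpha_j^2$ for every $j$.

For each $j$, write $\alpha=\alpha_j$ and define
$$s=(1-\alpha)(\eta_2-\alpha A)-1,\qquad s'=(1-\alpha)\eta_1-1.$$
Since $\frac32\le\eta_2-\alpha A\le\eta_1\le\frac32+\alpha$, both numbers lie in $[\frac{13}{32},\frac12]$. Gadget $j$ is a path $v_1\to\dots\to v_6$ with edge probabilities
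$$s,\quad \alpha/s,\quad s',\quad \alpha/s',\quad 1.$$
Add one separate *spare* edge of probability $1/2$, and join all pieces into a line by edges of probability 0. Let $k=N+1$.

**Claim 6.2.** *With $y_I=\prod_{j\in I}\alpha_j$,*
$$\mathrm{OPT}_A(G,k)=2N+\eta_1-Z^4\min_I\big(D^2y_I+1/y_I\big).$$

For $y>0$ we have $D^2y+1/y\ge2D$, with equality only at $y=1/D$. Hence $\mathrm{OPT}_A(G,k)\ge2N+\eta_1-2Z^4D$ exactly on yes-instances. ∎

## 7 Conclusion

On in-out forests, the adaptive benchmarks of [4] have an exact formula, and one efficiently computable policy attains all of them. On every other digraph the formula fails for some choice of probabilities and marginals. Exact optimization is PSPACE-hard already on bipartite trees.

Two questions remain open. Is the hard-budget problem on arborescences PSPACE-complete? Can the expected-budget problem be solved exactly in polynomial time on undirected trees?

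# Appendix

## A Missing Proofs from Sections 2 and 3

For a fixed node $u$, let $\mathcal E_v$ be the event that $u$ becomes active at the step in which $v$ is selected. These events are disjoint, and their probabilities sum to $\sigma_u(\pi)$.

*Proof of Lemma 2.1.* Fix $S$. The event $\bigcup_{v\in S}\mathcal E_v$ requires a live path from $S$ to $u$, so it has probability at most $\sigma_u(S)$.

For $v\notin S$, condition on a history at which $v$ is selected and $u$ is inactive. A live path from $v$ to $u$ must avoid the active set, so it uses only unrevealed edges. Such a path exists with conditional probability at most $q_{vu}$. Hence $\Pr[\mathcal E_v]\le x_v(\pi)q_{vu}$. ∎

*Proof of Lemma 3.3.* Only nodes $u$ on the path of $v$ contribute. If $v$ is a candidate, the integral equals $w_u$ before $b(v)$, equals $t_v$ at $b(v)$, and vanishes afterwards. The sum is $c_v$ by Definition 4. If $v$ is not a candidate, the sum is $\sum_uq_{vu}w_u\le c_v$. ∎

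*Proof of Lemma 3.4.* Let $U$ be the set of candidates whose path contains $u$, and write $S=S(u,t)$. By the sorting rule, all of $S$ precedes all of $U\setminus S$ in the list. For $v\notin U$, both $\Pr[\mathcal E_v]$ and $x_v(\pi^*)q_{vu}$ vanish.

Suppose some $v\in S$ has a live path to $u$. The set $I_v$ lies on this path. After the turn of $v$, some node of $I_v$ is active, whether or not $v$ was selected. So $u$ is active by then, and the seed that activated it belongs to $S$. Thus $\bigcup_{v\in S}\mathcal E_v$ is exactly the event that $S$ has a live path to $u$, and its probability is $\sigma_u(S)$.

If $v\in U\setminus S$, then $u\in I_v$. Whenever $v$ is selected, the whole path from $v$ to $u$ is inactive and its edges are unrevealed. Hence $\Pr[\mathcal E_v]=x_v(\pi^*)q_{vu}$. Summing over $v$ proves the lemma. ∎

## B Missing Proofs from Section 4

*Proof of Lemma 4.3.* Give probability 0 to all edges outside the subgraph. Inside it, two specified edges get probability $1/2$ and the rest get probability 1. Unspecified coordinates of $x$ are 0, so a perfect policy never selects those nodes.

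*Directed cycle.* Choose distinct nodes $a,b$ on the cycle. The two edges entering them get probability $1/2$, and $x_a=x_b=2/3$. A set $S$ containing $a$ has value 1 in the definition of $g_a$. Any other set has value at least $\frac23+\min\{\frac12,\frac13\}=1$. So $g_a(x)=1$, and likewise $g_b(x)=1$. The first seed misses the other node with probability $1/2$. Activating both surely therefore takes at least $3/2$ seeds in expectation, whereas $x_a+x_b=4/3$.

*Two paths.* One of the paths has an internal node; let $b$ be its last one. The edges entering $u$, namely $(b,u)$ and another edge $e$, get probability $1/2$. Put $x_a=1/3$ and $x_b=1$. Then $q_{au}=3/4$ and $q_{bu}=1/2$. A set containing $a$ has value at least $3/4$, and any other set has value at least $\frac14+\frac12$. So $g_u(x)\ge3/4$.

A perfect policy must therefore activate $u$ whenever one of the two edges is live. In particular, it selects $a$ when $(b,u)$ is blocked and $e$ is live. But $e$ is not revealed before $a$ is selected. So the policy selects $a$ whenever $(b,u)$ is blocked, which has probability $1/2>x_a$.

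*Fork.* The edges $(a_i,u_i)$ get probability $1/2$. Put $x_{a_1}=x_{a_2}=1$ and $x_b=1/2$. For the target $u_i$, a set containing $b$ has value at least 1, and any other set has value at least $\frac12+\frac12$. So $g_{u_i}(x)=1$ for $i=1,2$. A perfect policy must select $b$ whenever either specified edge is blocked, which has probability $3/4>x_b$. ∎

*Proof of Theorem 4.2.* We use two results from [12].

- A submodular function that can be evaluated in polynomial time can be minimized in polynomial time.
- A linear program whose constraints each have polynomial length, and which has a polynomial-time separation oracle, can be solved in polynomial time. If its optimum is finite, one also obtains an optimal dual solution supported on polynomially many constraints returned by the oracle.

The nodes with a directed path to $u$ induce an in-arborescence. Hence $\sigma_u(S)$ equals 1 for $u\in S$, and otherwise is computed by the recursion
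$$\sigma_u(S)=1-\prod_{(z,u)\in E}\big(1-p_{zu}\sigma_z(S)\big).$$
This function is submodular, being an average of coverage functions. So we can compute $g_u(x)$ with a minimizing set, and hence $f^+(x)$.

This also gives a separation oracle for maximizing $\sum_ua_u$ subject to $0\le a_u\le g_u(x)$, $x\in[0,1]^V$ and $\sum_vx_v\le k$. By Lemma 2.1, a perfect policy for the optimal $x$ is optimal under the expected budget.

It remains to construct perfect policies. The proof of Theorem 4.1 gives the partition and treats $O$ explicitly, so assume the graph is an in-forest. Consider the program
$$\min\ \mu+c\cdot x\quad\text{subject to}\quad c\ge0,\quad \mu\ge\sigma(\pi)-c\cdot x(\pi)\ \text{ for all deterministic }\pi.$$
Its dual asks for a mixture of policies with marginals at most $x$ and maximum spread. By Theorem 3.1, Lemma 2.1 and the monotonicity of $g_u$, this maximum is $\sum_ug_u(x)$, and an optimal mixture attains every $g_u(x)$.

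By Theorem 3.2, the break-even policy for unit weights and costs $c$ gives the most violated constraint. Lemma 3.4 expresses its spread through its marginals, so we only need to compute $x(\pi^*)$.

We claim that a candidate $v$ is selected exactly when no earlier candidate has a live path to $I_v$. If there is no such path, $I_v$ is inactive at the turn of $v$. Conversely, suppose an earlier candidate $v'$ has a live path to $z\in I_v$. After the turn of $v'$, some $y\in I_{v'}$ is active. If $y$ is at or before $z$ on the path of $v'$, then $z$ is active. Otherwise $y$ lies after $z$ and at or before $b(v')$. By the sorting rule, $b(v')$ is at or before $b(v)$, so $y\in I_v$. In both cases $v$ is skipped.

Thus $x_v(\pi^*)=1-\sigma_{b(v)}(T)$, where $T$ is the set of earlier candidates and $\sigma$ is evaluated with the edges along $I_v$ set to probability 1. ∎

## C Missing Proofs from Section 5

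*Proof of Lemma 5.2.* We first encode a circuit as a product, and then build the game.

**Encoding.** Let a property of sets $R\subseteq\{1,\dots,r\}$ be computed by a NAND circuit from the inputs $z_i=\mathbf 1[i\notin R]$. Introduce a 0/1 variable $z_i$ for each input, and two 0/1 variables $z_g,z_g'$ for each gate $g$. Impose the equations
$$\mathbf 1[i\in R]+z_i=1,\qquad z_a+z_b+2z_g+z_g'=3,\qquad z_{\rm out}=1,$$
where $a,b$ are the wires entering $g$. The middle equation is solvable in $z_g'$ exactly when $z_g=\mathrm{NAND}(z_a,z_b)$. So the system is solvable exactly when $R$ has the property.

Assign the first primes to the equations, with the prime $\omega_i$ going to the $i$th input equation. The *size* of a variable is the product of these primes, each raised to the coefficient of the variable in its equation. Define $D$ in the same way from the right-hand sides. Every size is at least 2 and divides $D$. By unique factorization, $R$ has the property if and only if $\prod_{i\in R}\omega_i$, multiplied by the sizes of some set of variables, equals $D$.

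**The game.** We reduce from the PSPACE-complete problem [10] of deciding a formula
$$\exists X_1\forall Y_1\cdots\exists X_N\forall Y_N\ \Psi(X,Y).$$
Create $r=4N$ *main* items, with sizes $\omega_1,\dots,\omega_r$. For each $i$ there is a pair $P_i^0,P_i^1$ with levels $(0,1,2)$, and a pair $U_i^0,U_i^1$ with levels $(1,2,3)$. Consider the following properties of the set of main items on a level.

- *Level 1.* For each $i$, exactly one of $P_i^0,P_i^1$ is absent; call its superscript $X_i$. Let $Y_i$ indicate that $U_i^0$ or $U_i^1$ is present. Then $\Psi(X,Y)$ holds.
- *Level 2.* Let $Z_i$ indicate that $P_i^0$ or $P_i^1$ is present. For each $i$, exactly one of $U_i^0,U_i^1$ is absent, and its superscript is $Z_1\oplus\dots\oplus Z_i$.

Encode both properties, padding the circuits to the same number of gates so that they give the same $D$. For each variable in the encoding for level $\lambda$, add an *auxiliary* item of its size with levels $(0,\lambda,3)$. Tossing an auxiliary item removes it from levels 1 and 2, whatever the adversary does. Hence the player can win if and only if she can force both properties.

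Suppose the formula is true. For $i=1,\dots,N$, she chooses $X_i$ by a winning strategy for the formula. She tosses $P_i^{X_i}$, then tosses $U_i^{Z_1\oplus\dots\oplus Z_i}$, and reads off $Y_i$. Both properties hold at the end.

Suppose the formula is false. Then there are functions $Y_i(X_1,\dots,X_i)$ that falsify $\Psi$ for every $X$. The player loses unless she tosses exactly one item of each pair. If she tosses an item $U_i^\ast$ while one of the pairs $P_1,\dots,P_i$ is untouched, the adversary uses the last of these pairs to be touched to violate the $i$th parity condition. Otherwise $X_1,\dots,X_i$ are fixed whenever $U_i^\ast$ is tossed, and he answers with $Y_i(X_1,\dots,X_i)$. She loses in either case. ∎

*Proof of Lemma 5.3.* Say that item $j$ is on level $h_j$ if $t_j$ is active, on level $l_j$ if $t_j$ is inactive and $b_j$ has been selected, and on level $m_j$ otherwise. Define the potential
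$$\Phi=\mathbf 1[o\text{ is inactive}]+\sum_j\gamma_j\,\mathbf 1[j\text{ is on level }m_j].$$
Its initial value is $\Phi_0$. The *regret* of a selection is minus the conditional expected change in realized profit plus potential. The profit of a policy is then $\Phi_0$ minus its *loss*, where
$$\text{loss}=\mathbb E\big[\text{total regret}+\text{final potential}\big].$$

**Regrets.** If $t_j$ is inactive, selecting $b_j$ earns $\gamma_j$ in expectation and lowers $\Phi$ by $\gamma_j$, so its regret is 0. If $t_j$ is active, its regret is $\rho_j-\gamma_j\ge0$.

When $a_j$ is selected, any gain at the hub cancels against the potential. Dropping the index $j$, the regret is
$$p\tau_h-p(\tau_h-\tau_l)\big(\mathbf 1[t\text{ is inactive}]-\gamma\,\mathbf 1[\text{the level is }m]\big).$$
In all three cases this equals $p\tau_\lambda$, where $\lambda$ is the current level of the item.

**Lower bound on the loss.** Let $\xi$ consist of the coins of the policy and the states of all edges not entering $o$. The *reference run* is the run on $\xi$ in which all edges entering $o$ are blocked. Let $\lambda_j=\lambda_j(\xi)$ be the level of $j$ in this run just before $a_j$ is selected, or at the end if $a_j$ is never selected.

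The actual run agrees with the reference run until $o$ becomes active. A selection of $a_j$ during this period activates $o$ with probability $p_j$. Its regret is therefore the expectation of a charge $\tau_{\lambda_j}$, paid only if it activates $o$. If $o$ is never activated, the final potential is at least 1. All other contributions to the loss are nonnegative. So the loss is at least $\mathbb E[M]$, where
$$M=\min\big(\{1\}\cup\{\tau_{\lambda_j}:(a_j,o)\text{ is live}\}\big).$$

Put $N_i=\prod_{j:\lambda_j\le i}n_j$. The edges entering $o$ are independent of $\xi$, so $\Pr[M>\tau_i\mid\xi]=N_i^{-3}$ for $i=0,1,2$. Also $\tau_{i+1}-\tau_i=\tau_1D^{3i}$. The AM–GM inequality gives
$$\mathbb E[M\mid\xi]=\tau_1\sum_{i=0}^2\Big(\frac{D^i}{N_i}\Big)^3\ \ge\ \frac{3\tau_1D^3}{N_0N_1N_2}=3\tau_1D^3\prod_jn_j^{\lambda_j-3}.\tag{3}$$
Equality holds exactly when $N_1/N_0=N_2/N_1=D$, that is, when the levels $\lambda_j$ form a winning position.

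Regard the reference run as a play of the level game, in which selecting $b_j$ while $a_j$ is unselected is a toss of $j$. Given the past, the toss leads to $h_j$ with probability $\rho_j$, and to $l_j$ otherwise. The final position is $(\lambda_j)$. By the choice of $\rho_j$,
$$\rho_jn_j^{h_j}+(1-\rho_j)n_j^{l_j}=n_j^{m_j}.$$
Hence $\prod_jn_j^{\mathrm{level}(j)}$ is a martingale along the play, and the right side of (3) has expectation $L$ for every policy. So the loss is at least $L$.

**Equality.** If the player has no winning strategy, the adversary has one, since the game is finite. The random tosses follow his strategy with positive probability. Then (3) is strict with positive probability, and the loss exceeds $L$.

If the player has a winning strategy, use the following policy.

1. Play the strategy by selecting nodes $b_j$.
2. Select the nodes $a_j$ of items on levels at most 2, in increasing order of level, stopping once $o$ is active.
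3. Select every unselected $b_j$ whose $t_j$ is inactive.

Steps 1 and 3 have no regret, and the final potential is $\mathbf 1[o\text{ is inactive}]$. By the order in step 2, the loss is exactly $\mathbb E[M]$. Inequality (3) is always tight, so the loss equals $L$. ∎

## D Missing Proof from Section 6

*Proof of Claim 6.2.* Call the nodes $v_5,v_6$ of each gadget *heavy*, and all other nodes *light*. For a node $v$ of a gadget, let $r(v)$ be the expected number of light nodes reachable from $v$ by live paths. Define $\iota(v)=r(v)/(1-q_{vv_6})$ for light $v$, and $\iota(v)=0$ for heavy $v$. By construction,
$$r(v_3)=1+s'=\eta_1(1-\alpha),\qquad r(v_1)=1+s+\alpha\,r(v_3)=\eta_2(1-\alpha^2).$$
Both values are at most $3/2$, and $\iota(v_3)=\eta_1$, $\iota(v_1)=\eta_2$. Since $\alpha/s$ and $\alpha/s'$ are at most $2/13$, the nodes $v\in\{v_2,v_4\}$ have $r(v)\le16/13$ and $q_{vv_6}\le2/13$. Hence $\iota(v)\le16/11<3/2$ for these nodes.

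**Upper bound.** We may assume the policy is deterministic and makes exactly $N+1$ selections. A selection *succeeds* if it newly activates a node $v_6$, and *fails* otherwise. Assign each selection a *rate* as follows.

- If the selected node $v$ lies in a gadget, and $v$ and all later nodes of that gadget are inactive, the rate is $\iota(v)$.
- Any other selection fails surely. Its rate is the conditional expected number of light nodes it newly activates, which is at most $3/2$.

In both cases, the expected number of new light nodes is the rate times the probability of failure. All rates are below 2.

Let $F$ be the number of failures. At most $N$ selections succeed, so $F\ge1$. At most $2(N+1-F)$ heavy nodes become active. If $R$ denotes the rate of the first failure, then
$$\sigma(\pi)\le\mathbb E\big[2(N+1-F)+\text{sum of the rates of all failures}\big]\le2N+\mathbb E[R].\tag{4}$$

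A successful selection has only one possible feedback. So, until its first failure, the policy follows a fixed sequence of nodes in distinct gadgets, followed by a selection that fails surely. Let $I$ be the set of gadgets whose node in this sequence is $v_3$, and put $y=y_I$.

The event $R>\eta_2$ requires a blocked edge between $v_3$ and $v_6$ in a gadget of $I$. It therefore has probability at most $1-y$. The event $R>3/2$ requires such an edge, or a blocked edge between $v_1$ and $v_6$ in a gadget outside $I$. It has probability at most $1-y(Z/y)^2$. Hence
$$\mathbb E[R]\le\tfrac32+B\Big(1-\frac{Z^2}{y}\Big)+A(1-y)=\eta_1-Z^4\Big(D^2y+\frac1y\Big).\tag{5}$$

**Lower bound.** Given $I$, select $v_3$ in the gadgets of $I$, then $v_1$ in the other gadgets, and then the tail of the spare edge. Abandon this sequence at its first failure, and select $v_5$ in every gadget whose $v_6$ is inactive. This policy uses $N+1$ seeds, fails exactly once, and activates all heavy nodes. It attains equality in (4) and (5). ∎
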